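# Value-Based Combinatorial Pure Exploration: Sample Complexity Below the Gaussian Width and the Rate for Bicliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new fixed confidence algorithm for combinatorial pure exploration, in which a learner samples $K$ arms to find the set of largest total mean in a family $\mathcal V$. The best general bounds pay for a union bound over $\mathcal V$, whose sharpest form is a Gaussian width. Our algorithm covers $\mathcal V$ by product-like cells and discards a cell by estimating its optimal value, without locating its best member. The width is then paid only on near-optimal cells. The resulting bound matches earlier ones on every instance. Up to logarithms, it can be smaller by a factor of $K$, which is the largest saving possible. For rectangular bicliques with small gaps, we prove that it is minimax optimal among all interactive algorithms, again up to logarithms. We also determine the minimax rate for square bicliques with heterogeneous means, which answers a question of Cao and Krishnamurthy.

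## 1 Introduction

Many experiments aim to select a structure, such as a route through a network or a block of a data matrix, whose components can only be measured one at a time and with noise. Combinatorial pure exploration (Chen et al., 2014) models this task. There are $K$ arms with unknown means and a family $\mathcal V$ of sets of arms. The learner must identify the set of largest total mean from few samples.

Much of the progress on this problem has come from better union bounds. Chen et al. (2017) pay $\log|\mathcal V|$ times an instance-wise lower bound. Cao and Krishnamurthy (2019) obtain a bound governed by the local growth rate of $\mathcal V$. Katz-Samuels et al. (2020) refine both results to a Gaussian width. They also show that this width is necessary for maximum likelihood under any fixed allocation, even one chosen with knowledge of the means. A polynomial improvement therefore requires a different kind of estimator.

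We start from the fact that a part of $\mathcal V$ can be discarded as soon as its optimal *value* is known to be too small. That value can be much cheaper to learn than a set attaining it.

**Our Contributions.**

1. We show that the optimal value of a product family, possibly with a cardinality constraint, can be estimated at nearly the cost of estimating the mean of one set (Lemma 1).
2. For every $\mathcal V$ and every cover by such families, we give a fixed confidence algorithm that pays the Gaussian width only near the optimum (Theorem 2). It keeps the earlier guarantees up to constants and can improve all of them by a factor $\tilde\Omega(K)$.
3. For $k_1\times k_2$ bicliques, the main term of the earlier bounds is $K/\min\{k_1,k_2\}$. We replace it by $K/\max\{k_1,k_2\}$ (Corollary 4).
4. We prove a matching lower bound for interactive algorithms, and we show how the biclique rate depends on the heterogeneity of the means (Theorem 5).

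**Our Techniques.** Maximizing empirical means over a product adds a bias in every factor, and these biases accumulate. We instead write the optimal value of each factor as a telescoping sum of lower confidence bounds of increasing precision. The expensive terms are evaluated on only a few random factors. Because the increments are nonnegative, the estimator dominates a low-variance estimator for the best member of the product. This property lets us enforce a cardinality constraint by minimizing over a Lagrange multiplier.

For the lower bound we add a random background to the means, which limits what repeated queries can reveal. We then show that information about rows and information about columns cannot reinforce each other until many queries have been made.

## 2 Preliminaries

Arm $a\in[K]$ has mean $\mu_a\in[-1,1]$ and sub-Gaussian noise with variance parameter $1$. We identify sets with indicator vectors and assume that $v^\star=\arg\max_{v\in\mathcal V}\langle v,\mu\rangle$ is unique. Given $\delta\le 1/2$, the learner must return $v^\star$ with probability at least $1-\delta$. Let $d$ be the Hamming distance, and put

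$$\mathrm{gap}(v)=\langle v^\star-v,\mu\rangle,\qquad \Delta_v=\frac{\mathrm{gap}(v)}{d(v,v^\star)},\qquad \Delta_a=\min_{v:\,v_a\ne v^\star_a}\Delta_v,\qquad \Delta=\min_{v\neq v^\star}\Delta_v .$$

A *design* is a positive probability vector $\lambda$ on the arms, and $\|x\|_\lambda^2=\sum_a x_a^2/\lambda_a$. The symbol $\lesssim$ hides universal constants. The symbol $\tilde O$ also hides polynomials in $\log(2K/\Delta)$ and $\log\log(3/\delta)$.

Fix a partition of the arms into *blocks*, and let $v_b$ be the restriction of $v$ to block $b$. A *cell* is a nonempty family

$$\mathcal C=\Big\{v:\ v_b\in\mathcal W_b\text{ for all }b,\quad \sum_b c_b(v_b)=k\Big\}.$$

Here $\mathcal W_b\subseteq\{0,1\}^b$ is a list of patterns, $c_b:\mathcal W_b\to\{0,1\}$ labels them, and $k$ is a quota. If all labels and the quota are zero, the cell is a product.

A *cover* writes $\mathcal V=\mathcal C_1\cup\dots\cup\mathcal C_N$. The cells share the blocks, have their own lists, labels and quotas, and may overlap. Let $W$ be the largest list size. Every $\mathcal V$ has a cover by singletons, but $N$ can be exponentially smaller than $|\mathcal V|$.

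**Example 1 (Routes).** Two disjoint routes join a source to a sink. The first is a plain path with $K/3$ edges. The second has $K/3$ legs, each made of two parallel edges. The source-to-sink paths are covered by two cells, with $W=2$.

**Example 2 (Biclique).** The arms are the entries of an $n_1\times n_2$ matrix, and $\mathcal V$ consists of the sets $R\times C$ with $|R|=k_1$ and $|C|=k_2$. We always assume $k_1\le k_2$ and $k_i\le n_i/2$. Take the columns as blocks. Each row set $R$ defines a cell with patterns $0$ and $\mathbf 1_R$, labelled $0$ and $1$, and with quota $k_2$. The case $k_1=1$ is the family of stars.

**A new complexity measure.** Let $N(\eta)$ be the number of cells that contain a set with gap at most $\eta$, and let $\mathcal V(\eta)$ be their union. Define

$$\mathsf D(\mathcal U)=\inf_\lambda\max_{u,v\in\mathcal U}\|u-v\|_\lambda^2,\qquad \Gamma(\epsilon)=\sup_{\epsilon<\eta\le K}\frac{\mathsf D(\mathcal V(\eta))\,\log(N(\eta)/\delta)}{\eta^2},$$

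with $\Gamma(K)=0$. The logarithm counts cells, however many sets they contain.

**A deviation bound for cell values.** The next lemma is what permits this count.

**Lemma 1 (Cell value estimation).** *Fix cells $\mathcal C_1,\dots,\mathcal C_N$, a point $u\in\{0,1\}^K$, and a design with all $\lambda_a\ge 1/(2K)$. Let $V=\max_j\max_{v\in\mathcal C_j}\|v-u\|_\lambda^2$. For $\epsilon\in(0,K]$, put $L=\log(3K^2/\epsilon)$. There is a procedure that makes*

$$O\Big(L^3\log(2W)\,\big(L+\log(N/\delta)\big)\,\frac{V}{\epsilon^2}\Big)$$

*queries and, with probability at least $1-\delta$, estimates $\max_{v\in\mathcal C_j}\langle v-u,\mu\rangle$ to within $\epsilon$ for every $j$.*

The proof is in Appendix A.

**Prior results.** A *base algorithm* takes a family $\mathcal U\ni v^\star$ and, with probability at least $1-\delta$, returns $v^\star$ within $T_0(\mathcal U,\delta)$ queries. The bound $T_0$ may depend on $\mu$. We take it to be an integer that is nondecreasing in $\mathcal U$ and is zero on singletons.

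The main theorem of Cao and Krishnamurthy (2019) provides a base algorithm with

$$T_0\lesssim K+\sum_a\frac1{\Delta_a^2}\Big(\Phi+\frac{\log(K/(\Delta_a\delta))}{\Psi}\Big). \tag{1}$$

All parameters are computed in $\mathcal U$. Here $\Psi$ is the minimum distance, and $\Phi=\max_{v,\,k\ge1}k^{-1}\log|\{u:d(u,v)=k\}|$.

For Gaussian noise, the Peace algorithm of Katz-Samuels et al. (2020, Theorem 4) has

$$T_0=\tilde O\big(\gamma(\mathcal U)+\mathrm{Low}(\mathcal U)\log(1/\delta)+K\big). \tag{2}$$

With $g$ standard normal and maxima taken over $v\in\mathcal U\setminus\{v^\star\}$, these quantities are

$$\mathrm{Low}(\mathcal U)=\inf_\lambda\max_v\frac{\|v-v^\star\|_\lambda^2}{\mathrm{gap}(v)^2},\qquad \gamma(\mathcal U)=\inf_\lambda\Big(\mathbb E\max_v\frac{\sum_a(v-v^\star)_a\,g_a/\sqrt{\lambda_a}}{\mathrm{gap}(v)}\Big)^2 .$$

They show that $\gamma\lesssim\min\{K,\log|\mathcal U|\}\,\mathrm{Low}$, and that (2) subsumes (1) up to logarithms. For $\delta<0.1$, every correct algorithm needs $\Omega(\mathrm{Low}\log(1/\delta))$ queries in expectation (Chen et al., 2017).

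**Related work.** The closest idea is due to Maiti et al. (2026). For approximate identification in linear bandits over a union of Euclidean balls, they estimate the optimal value of each ball before searching one of them. Their estimator uses dense linear measurements and is specific to the Euclidean norm. We use the same principle with single-arm queries and overlapping combinatorial cells. Chen et al. (2017) use randomized subsampling to obtain an algorithm that is fast on one prescribed instance. Wang et al. (2022) study adaptive estimation of functionals of many arm means.

Our telescoping estimator is a form of multilevel Monte Carlo (Giles, 2008) and is related to precision sampling (Andoni et al., 2011). The use of lower confidence bounds to make the error depend only on the optimum is familiar from offline reinforcement learning (Jin et al., 2021). Our elimination rounds follow Fiez et al. (2019).

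Castro and Tánczos (2015) treat submatrices with homogeneous means. Sampling vertices to solve dense problems goes back to Goldreich et al. (1998), and Bender and Krauthgamer (2026) and He (2026) give sharp results for Max-Cut. Rácz and Schiffer (2020) study planted cliques under queries. Huleihel et al. (2024) give a detection rate for planted dense subgraphs that is the analogue of the $B^2/\Delta^4$ term in Theorem 5. That theorem concerns exact recovery with arbitrary bounded means and repeated noisy queries, and we prove it directly.

## 3 Results

The algorithm screens cells at increasing accuracy. After each round it starts a fresh copy of the base algorithm on the survivors. Put $\epsilon_t=K2^{-t}$ and $\delta_t=\delta/(4(t+1)^2)$.

**Algorithm 1.** Start copy $0$ of the base algorithm on $\mathcal U_0=\mathcal V$, with failure probability $\delta_0$. For $t=1,2,\dots$:

1. Pick $u\in\mathcal U_{t-1}$. Among designs with all $\lambda_a\ge1/(2K)$, minimize $\max_{v\in\mathcal U_{t-1}}\|v-u\|_\lambda^2$ to within a factor of two.
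2. Apply Lemma 1 to the surviving cells, with accuracy $\epsilon_t/4$ and failure probability $\delta_t$.
3. Keep the cells whose estimate is within $\epsilon_t/2$ of the largest one. Let $\mathcal U_t$ be their union.
4. Start copy $t$ of the base algorithm on $\mathcal U_t$, with failure probability $\delta_t$.

These processes run concurrently on separate samples. At tick $n=1,2,\dots$, the screening loop makes one query, and so does each started copy $t$ for which $(t+1)^2$ divides $n$. The output is the first answer returned by any copy.

**Theorem 2 (Fixed confidence sample complexity).** *Take any $\mathcal V$, any cover, any base algorithm and any $\mu$. With probability at least $1-\delta$, Algorithm 1 returns $v^\star$, and its number of queries satisfies*

$$T\le O\big(L^5\log(2W)\,\Gamma(\epsilon)\big)+3(t+1)^2\,T_0(\mathcal V(\epsilon),\delta_t)$$

*simultaneously for all $\epsilon\in(0,K]$, where $t=\lceil\log_2(K/\epsilon)\rceil$ and $L=\log(3K^2/\epsilon)$. Apart from the base algorithm, the running time is polynomial in $K$, $N$, $W$, $T$ and $\log(1/\delta)$.*

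The algorithm knows neither the gaps nor the best $\epsilon$. At $\epsilon=K$ the bound is $3T_0(\mathcal V,\delta/4)$, so time-sharing preserves (1), (2), or any other base guarantee. The improvement comes from smaller $\epsilon$, where the base algorithm pays only for $\mathcal V(\epsilon)$.

To compare with (1) in its own terms, suppose that there are at least two cells, that they are disjoint, and that each has diameter at most $D$. Let $\bar\Psi$ be the least distance between different cells, and put

$$\bar\Phi=\max_{v\in\mathcal V,\;k\ge1}\frac1k\log\big|\{j:\ d(v,\mathcal C_j)=k\}\big| .$$

Then $\bar\Phi\le\Phi$ and $\bar\Psi\ge\Psi$, with equality for singleton cells. Let $\mathcal C^\star$ be the cell that contains $v^\star$.

**Corollary 3.** *In this setting, for some $t\lesssim\log(2K/\Delta)$, Theorem 2 gives*

$$T=\tilde O\left(\frac{K\log(2W)}{\Delta^2}\Big(1+\frac D{\bar\Psi}\Big)\Big(\bar\Phi+\frac{\log(1/\delta)}{\bar\Psi}\Big)+T_0(\mathcal C^\star,\delta_t)\right).$$

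Both results are proved in Appendix C.

### 3.1 Deferred Results

The remaining results concern Biclique with standard Gaussian noise. They are proved in Appendices B and D.

**Corollary 4 (Bicliques).** *With Peace as the base algorithm, for every $\mu$, Algorithm 1 returns $v^\star$ with probability at least $1-\delta$ within*

$$\tilde O\left(\Big(n_2+\frac K{k_2}\Big)\frac{\log(1/\delta)}{\Delta^2}+K\right)$$

*queries.*

Now treat $0<\Delta\le B\le1$ as known parameters. Let $T^\star$ be the least budget with which some interactive algorithm finds $v^\star$ with probability at least $3/4$ whenever $\|\mu\|_\infty\le B$ and $\min_v\Delta_v\ge\Delta$. The ratio $B/\Delta$ measures heterogeneity. It equals one for the *homogeneous* instances $\mu=\Delta(2v^\star-\mathbf 1)$.

**Theorem 5 (Interactive minimax rate).** *Let*

$$H=\frac1{\Delta^2}\left(n_1+n_2+\frac K{k_1k_2}\min\Big\{k_1,\frac{B^2}{\Delta^2}\Big\}\right).$$

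*Then $T^\star\gtrsim H/\log^3K$. If $k_1=k_2$ or $k_2\Delta^2\le1$, then also $T^\star=\tilde O(H)$.*

## 4 Examples and Comparisons

The table evaluates each guarantee on homogeneous instances, with constant $\delta$ and an inverse polynomial $\Delta\le K^{-1/2}$. It omits logarithms and the common factor $\Delta^{-2}$. In Routes, the plain path is optimal. In Star, $n_1=n_2=\sqrt K$, $k_1=1$ and $k_2=\sqrt K/2$.

| Sample complexity | Routes | Star | Biclique |
|---|---|---|---|
| Theorem 2 | $O(1)$ | $O(\sqrt K)$ | $O(n_2+K/k_2)$ |
| Cao and Krishnamurthy (2019) | $\Omega(K)$ | $\Omega(K)$ | $\Omega(K/k_1)$ |
| Chen et al. (2017) | $\Omega(K)$ | $\Omega(K)$ | $\Omega(K/k_1)$ |
| Katz-Samuels et al. (2020) | $\Omega(K)$ | $\Omega(K)$ | $\Omega(K/k_1)$ |

The first row holds for every $\mu$ with the same optimum and the same $\Delta$.

**Comparison with Cao and Krishnamurthy (2019).** The parameter $\Psi$ is small as soon as $\mathcal V$ contains two nearby sets, even if both are far from optimal. In Routes, $\Psi=2$ while $\bar\Psi=2K/3$. Corollary 3 never pays to separate two paths on the inferior route.

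**Comparison with Chen et al. (2017) and Katz-Samuels et al. (2020).** Both bounds are at least of order $\gamma(\mathcal V)$. Since $\gamma\lesssim K\cdot\mathrm{Low}$ and $\mathrm{Low}$ is a lower bound, the possible saving over $\gamma$ is at most of order $K$. Theorem 2 attains this saving on Routes, up to logarithms.

**Final Remarks.** Take $n_1=n_2=\sqrt K$ and $k_1=k_2=\sqrt s$. Cao and Krishnamurthy obtain the rate $K/(\sqrt s\,\Delta^2)$. They ask whether the faster homogeneous rate $(\sqrt K+K/s)/\Delta^2$ extends to other means. By Theorem 5, the minimax rate is

$$\tilde\Theta\left(\frac1{\Delta^2}\Big(\sqrt K+\frac Ks\min\Big\{\sqrt s,\frac{B^2}{\Delta^2}\Big\}\Big)\right).$$

So the faster rate extends to arbitrary means with bounded $B/\Delta$, but it fails in general. Their bound is minimax optimal among interactive algorithms once $B/\Delta\ge s^{1/4}$.

## 5 Discussion and Open Problems

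Estimating optimal values removes much of the union bound cost in combinatorial exploration. Our results leave three questions open.

- Algorithm 1 is given a cover and enumerates its cells. We claim no gain for families without a useful cover. Can similar savings be found with only a linear optimization oracle?
- The algorithm behind the $B^2/\Delta^2$ term of Theorem 5 knows $B$ and $\Delta$, and it uses exhaustive search. Can it be made part of a general fixed confidence algorithm?
- What are the correct logarithmic factors, and what is the rate for all rectangular bicliques with $k_2\Delta^2>1$?

## A Proof of Lemma 1

Write $\lambda(b)=\sum_{a\in b}\lambda_a$. By Cauchy–Schwarz, $\|x\|_1\le\|x\|_\lambda$ for all $x$, and $\|x\|_1\le\sqrt{\lambda(b)}\,\|x\|_\lambda$ for $x$ supported on $b$. If $V\le\epsilon^2$, we can therefore return zero for every cell without sampling.

Otherwise, let $h$ be the least positive integer with $2^h\ge3072\,hV/\epsilon^2$. Let $q$ be the least odd integer with $2^hhWe^{-q/8}\le1/8$. Since $V\le2K^2$,

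$$h\lesssim L,\qquad 2^h\lesssim LV/\epsilon^2,\qquad q\lesssim L\log(2W).$$

**Probes.** For a pattern $w$ on block $b$, put

$$y(w)=\langle w-u_b,\mu_b\rangle,\qquad r_i(w)=\sqrt{8\lambda(b)2^{-i}}\;\|w-u_b\|_\lambda .$$

A *draw* from $b$ picks $a\in b$ with probability $\lambda_a/\lambda(b)$ and observes a sample $Y$ of arm $a$. The variable $(w-u_b)_aY\lambda(b)/\lambda_a$ has mean $y(w)$. Its second moment is at most $2\lambda(b)\|w-u_b\|_\lambda^2$.

A *probe of depth $\ell$* takes $q$ batches of $2^i$ draws for each $i=1,\dots,\ell$. Let $\hat y_i(w)$ be the median of the $q$ batch averages. By Chebyshev's inequality, each average errs by more than $r_i(w)$ with probability at most $1/4$. Hoeffding's inequality then gives

$$\mathbb P\big(|\hat y_i(w)-y(w)|>r_i(w)\big)\le e^{-q/8}. \tag{3}$$

Set $\hat y_0(w)=0$, which always errs by at most $r_0(w)$.

**Trials.** A *trial* makes $2^{h-\ell}$ probes of depth $\ell$ for each $\ell=1,\dots,h$. Each probe uses an independent random block, chosen with probability $\lambda(b)$. A trial has fewer than $2^h$ probes and costs at most $2hq2^h$ queries. The same data serve all cells.

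Fix a cell and a price $z\in\mathbb R$. From a probe of block $b$ with depth at least $\ell$, compute

$$\psi_{b,\ell}=\max_{w\in\mathcal W_b}\ \max_{0\le i\le\ell}\ \{\hat y_i(w)-r_i(w)-zc_b(w)\}.$$

This is nondecreasing in $\ell$, and $\psi_{b,0}$ needs no data. The trial reports

$$X(z)=zk+\sum_b\psi_{b,0}+\sum_{\ell=1}^h\frac1{2^{h-\ell}}\sum_{\text{probes of depth }\ell}\frac{\psi_{b,\ell}-\psi_{b,\ell-1}}{\lambda(b)} . \tag{4}$$

Both terms of each difference are computed from the same probe.

Let $v$ be a best member of the cell, and put $F=\langle v-u,\mu\rangle$. We claim that there is a deterministic $z^\star\in[-K,K]$ such that

$$\mathbb P\big(X(z)\ge F-\epsilon/2\big)\ge\tfrac34\ \text{ for every }z,\qquad \mathbb P\big(X(z^\star)\le F+\epsilon/2\big)\ge\tfrac34 . \tag{5}$$

For the analysis, clip each $\hat y_i(w)$ used by this cell to $[y(w)-r_i(w),\,y(w)+r_i(w)]$. By (3), clipping changes the trial with probability at most $1/8$. It thus suffices to prove (5) for the clipped trial, with $7/8$ in place of $3/4$.

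**The lower tail.** Put $\chi_b=y(v_b)-zc_b(v_b)$, so that $zk+\sum_b\chi_b=F$. Let $\psi'_{b,\ell}=\min\{\psi_{b,\ell},\chi_b\}$, and define $X'$ by (4) with $\psi'$ in place of $\psi$. Capping a nondecreasing sequence increases neither its first term nor its increments. Hence $X'\le X(z)$. Taking $w=v_b$ in the maximum shows that

$$\chi_b-2r_\ell(v_b)\le\psi'_{b,\ell}\le\chi_b .$$

The law of $\psi'_{b,\ell}$ does not depend on the depth of the probe, so the expectation of $X'$ telescopes to $zk+\sum_b\mathbb E\psi'_{b,h}$. By Cauchy–Schwarz,

$$0\le F-\mathbb EX'\le2\sum_br_h(v_b)\le\sqrt{32V/2^h}.$$

An increment of $\psi'$ at level $\ell$ lies in $[0,2r_{\ell-1}(v_b)]$. That level therefore has variance at most

$$2^{\ell-h}\sum_b\frac{4r_{\ell-1}(v_b)^2}{\lambda(b)}\le\frac{64V}{2^h}.$$

The levels are independent, so $\mathbb E(X'-F)^2\le96hV/2^h\le\epsilon^2/32$. Thus $|X'-F|\le\epsilon/2$ with probability at least $7/8$. This proves the first part of (5).

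**The upper tail.** In each block, $v_b$ is a best pattern among those with its label. For a block that offers both labels, let $g_b\in[-K,K]$ be the best value with label $1$ minus the best value with label $0$. If $v$ uses label $1$ in one such block $b$ and label $0$ in another such block $b'$, then $g_b\ge g_{b'}$. Otherwise exchanging the labels would improve $v$.

Choose $z^\star\in[-K,K]$ between these two groups of values. Then $v_b$ maximizes $y(w)-z^\star c_b(w)$ in every block. At this price $\psi_{b,\ell}\le\chi_b$, so $X(z^\star)=X'$. This proves the second part of (5).

**Amplification.** Each $\psi_{b,\ell}$ is $1$-Lipschitz in $z$, and $\lambda(b)\ge1/(2K)$. Hence $X$ is $6hK$-Lipschitz. Let $Z$ be a grid on $[-K,K]$ with spacing $\epsilon/(12hK)$. Run $M$ trials, where $M$ is the least odd integer with $N(|Z|+1)e^{-M/8}\le\delta$. For each cell, let $\bar X(z)$ be the median report, and return $\min_{z\in Z}\bar X(z)$.

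By (5) and Hoeffding's inequality, with probability at least $1-\delta$ every cell satisfies $\bar X\ge F-\epsilon/2$ on $Z$ and $\bar X(z^\star)\le F+\epsilon/2$. The median is also $6hK$-Lipschitz, so the output lies in $[F-\epsilon/2,F+\epsilon]$. The total cost is at most $2Mhq2^h$, and $M\lesssim L+\log(N/\delta)$. ∎

## B Calculations for examples

For a biclique $v=R\times C$, write $l=|R\setminus R^\star|$ and $m=|C\setminus C^\star|$. Put $x=\mathbf 1_R-\mathbf 1_{R^\star}$ and $y=\mathbf 1_C-\mathbf 1_{C^\star}$. Then

$$v-v^\star=\mathbf 1_{R^\star}y^\top+x\mathbf 1_{C^\star}^\top+xy^\top,\qquad d(v,v^\star)=2(lk_2+mk_1-lm)\ge lk_2+mk_1 . \tag{6}$$

A *sign vector* has entries in $\{-1,0,1\}$.

**Fact 6.** *Let $L\ge\log(4K)$. Let $\xi$ have at most $K$ rows and $K$ columns, with independent centered sub-Gaussian entries of variance parameter at most $\sigma^2$. With probability at least $1-e^{-L}$, for all $a,b$ and all sign vectors $x,y$ with at most $a$ and $b$ nonzero entries,*

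$$|x^\top\xi y|\le2\sigma\sqrt{L\,ab(a+b)}.$$

*Proof.* At most $(2K)^{a+b}$ pairs have support sizes exactly $a$ and $b$. Each fails with probability at most $2e^{-2L(a+b)}$. Sum over $a,b\ge1$. ∎

### B.1 Instantiations of Theorem 2

For Routes, $\bar\Phi=0$, $D=\bar\Psi=2K/3$, and $\mathcal C^\star$ is a singleton. Corollary 3 gives $\tilde O(\log(1/\delta)/\Delta^2)$.

*Proof of Corollary 4.* Take $\epsilon=\Delta\max\{k_1^2,k_2/2\}$. Let $\tau_a=1/k_1$ in the rows $R^\star$, and let $\tau_a=1/k_2$ elsewhere. Put $S=\sum_a\tau_a\le n_2+K/k_2$ and $\lambda=\tau/S$.

For $\eta\ge\epsilon$, let $l_\eta=\eta/(k_2\Delta)\ge\max\{k_1^2/k_2,1/2\}$. By (6), every cell counted by $N(\eta)$ has $l\le l_\eta$. Hence $\log N(\eta)\lesssim l_\eta\log K$.

For $v\in\mathcal V(\eta)$, the difference $v-v^\star$ has at most $2k_1k_2$ nonzero entries in the rows $R^\star$ and at most $l_\eta k_2$ elsewhere. Therefore

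$$\|v-v^\star\|_\lambda^2\le S(2k_1^2k_2+l_\eta k_2^2)\le3Sl_\eta k_2^2 .$$

It follows that $\Gamma(\epsilon)\lesssim S\log(K/\delta)/\Delta^2$.

It remains to bound (2) on $\mathcal V(\epsilon)$. All sets in this family have $lk_2\le k_1^2$, because $l$ is an integer. Let $\xi_a=g_a/\sqrt{\tau_a}$. Its column sums over $R^\star$ have variance $k_1^2$, its row sums over $C^\star$ have variance at most $k_2^2$, and its entries have variance at most $k_2$.

Fix $L\ge\log(4K)$. By (6) and Fact 6, with probability $1-O(e^{-L})$, all $v\in\mathcal V(\epsilon)$ satisfy

$$|\langle v-v^\star,\xi\rangle|\lesssim\sqrt L\Big(mk_1+lk_2+\sqrt{k_2lm(l+m)}\Big)\lesssim\sqrt L\,d(v,v^\star).$$

The last step uses $m\le k_2$ and $lk_2\le k_1^2$. Integrating the tail gives

$$\mathbb E\max_v\frac{\langle v-v^\star,\xi\rangle^2}{d(v,v^\star)^2}\lesssim\log K .$$

So both $\gamma(\mathcal V(\epsilon))$ and $\mathrm{Low}(\mathcal V(\epsilon))$ are $O(S\log K/\Delta^2)$. Theorem 2 completes the proof. ∎

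### B.2 Comparison with earlier bounds

On homogeneous instances, $\Delta_a=\Delta$. We have $\Psi=2$ for Routes and $\Psi=2k_1$ for Biclique, which gives the second row of the table. For the last two rows it suffices to bound $\gamma$ from below.

Fix a design. Suppose that there are $p$ pairs of $s$-sets, all disjoint and of total design mass $\Lambda$. Suppose also that choosing one set from each pair always yields a member of $\mathcal V$ with gap $2ps\Delta$. A pair of mass $\lambda_0$ contributes

$$\Big(\frac1{2\pi}\sum_{a\in\text{pair}}\lambda_a^{-1}\Big)^{1/2}\ge\frac{2s}{\sqrt{2\pi\lambda_0}}$$

to the expected maximum of the Gaussian sum. By convexity, the objective defining $\gamma$ is at least $p/(2\pi\Lambda\Delta^2)$.

For Routes, take $p=K/3$, $s=1$ and $\Lambda\le1$. For Biclique, take the $k_1$ rows of least mass outside $R^\star$. Within those rows, take the $2k_2$ columns of least mass and pair them. Then $p=k_2$, $s=k_1$ and $\Lambda\le4k_1k_2/K$, so $\gamma\ge K/(8\pi k_1\Delta^2)$.

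## C Proofs

**Proof of Theorem 2.** Suppose that $v^\star\in\mathcal U_{t-1}$ and that the estimates in round $t$ are accurate. Then every surviving cell that contains $v^\star$ is kept. Every kept cell has optimal value within $\epsilon_t$ of the optimum. Thus $v^\star\in\mathcal U_t\subseteq\mathcal V(\epsilon_t)$. This also holds for $t=0$, since all gaps are at most $K$.

We have $2\sum_{t\ge0}\delta_t<\delta$. So with probability at least $1-\delta$, all screening rounds and all copies meet their guarantees. On this event the output is $v^\star$.

Fix $\epsilon$ and the corresponding $t$. Mixing a design equally with the uniform design at most doubles each squared norm. Hence round $s\le t$ has $V\le4\mathsf D(\mathcal V(\epsilon_{s-1}))$. It involves at most $N(\epsilon_{s-1})$ cells and has accuracy $\epsilon_{s-1}/8$, where $\epsilon<\epsilon_{s-1}\le K$. By Lemma 1, it costs $O(L^4\log(2W)\Gamma(\epsilon))$ queries. The first $t$ rounds together cost $Q\lesssim L^5\log(2W)\Gamma(\epsilon)$.

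Copy $t$ runs on a subfamily of $\mathcal V(\epsilon)$, so it finishes by tick $Q+(t+1)^2T_0(\mathcal V(\epsilon),\delta_t)$. The first $n$ ticks use at most $n(1+\pi^2/6)\le3n$ queries. This proves the bound.

For the running time, a linear function is maximized over a cell by taking the best pattern of each label in each block and sorting the differences. The function $\|v-u\|_\lambda^2$ is affine in binary $v$ and convex in $\lambda$. Step 1 is therefore a convex program with an efficient separation oracle. The estimator of Lemma 1 is explicit and has a grid of polynomial size. ∎

**Proof of Corollary 3.** Take $\epsilon=\Delta\bar\Psi/2$, so that $\mathcal V(\epsilon)=\mathcal C^\star$. For $\eta>\epsilon$, put $k=\eta/\Delta>\bar\Psi/2$. Every cell counted by $N(\eta)$ is within distance $k$ of $v^\star$, so $N(\eta)\le1+Ke^{\bar\Phi k}$. The uniform design gives $\mathsf D(\mathcal V(\eta))\le2K(k+D)$. Therefore

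$$\Gamma(\epsilon)\le\sup_{k>\bar\Psi/2}\frac{2K}{\Delta^2}\Big(1+\frac Dk\Big)\Big(\bar\Phi+\frac{\log(2K/\delta)}k\Big).\qquad∎$$

## D Proof of Theorem 5

Throughout this appendix, $L=\log(c_0K)$ for a large constant $c_0\ge100$.

### D.1 Sampling rows preserves the gap

Say that a matrix $A$ has *margin* $\omega$ at $v^\star=R^\star\times C^\star$ if $\langle v^\star-v,A\rangle\ge\omega(lk_2+mk_1)$ for all bicliques $v$ of the same shape. By (6), $\mu$ has margin $\Delta$.

**Lemma 7.** *Let $A$ have at most $K$ entries, all in $[-B,B]$, and let it have margin $\omega\in(0,B]$. Suppose that $cL^4B^2/\omega^2\le r\le k_1$ for a large constant $c$. Let $S$ contain each row independently with probability $p=r/k_1$, and put $R_0=R^\star\cap S$. With probability $1-O(e^{-L})$, we have $\big||R_0|-r\big|\le2\sqrt{rL}$, and the restriction of $A$ to $S$ has margin $\omega/4$ at $R_0\times C^\star$.*

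*Proof.* The size claim is Bernstein's inequality. In particular, we may assume $|R_0|\le2r$.

Put $\alpha_i=(A\mathbf 1_{C^\star})_i+\omega k_2\mathbf 1\{i\notin R^\star\}$ and $z_C=A(\mathbf 1_C-\mathbf 1_{C^\star})$. Define

$$F(z)=\max_{|R|=k_1}\sum_{i\in R}(\alpha_i+z_i)-\sum_{i\in R^\star}\alpha_i .$$

Define $F_S$ in the same way, with $R\subseteq S$, $|R|=|R_0|$, and $R_0$ in place of $R^\star$. The hypothesis says that $F(z_C)\le-\omega k_1m$. It suffices to prove $F_S(z_C)\le-\omega rm/2$ for all $C$.

Let $\nu(z)$ be the $k_1$-th largest entry of $\alpha+z$, and put

$$\phi_i(z)=(\alpha_i+z_i-\nu(z))_+-\mathbf 1\{i\in R^\star\}(\alpha_i-\nu(z)).$$

Then $F(z)=\sum_i\phi_i(z)$ and $F_S(z)\le\sum_{i\in S}\phi_i(z)$. The vector $\phi(z)$ has at most $2k_1$ nonzero entries, and $\phi$ is $3$-Lipschitz in the supremum norm. Since $F(0)\le0$, the set $R^\star$ indexes $k_1$ largest entries of $\alpha$. Hence $\phi(0)=0$, which settles the case $m=0$.

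For $m\ge1$ we use Maurey's sampling argument (Pisier, 1981). The vector $z_C$ is a sum of $m$ differences of columns. Sample $t$ of these with replacement and multiply their sum by $m/t$. By Hoeffding's inequality, some outcome $z^{(t)}$ satisfies

$$\|z^{(t)}-z_C\|_\infty\le e_t:=3mB\sqrt{L/t}.$$

Fix such a vector for each $C$ and $t$. For given $m$ and $t$, at most $K^{2t}$ distinct vectors occur.

Let $t$ range over $1,2,4,\dots,t^\star$, where $r/(2L)<t^\star\le r/L$, and set $z^{(1/2)}=0$. Each link $f=\phi(z^{(t)})-\phi(z^{(t/2)})$ has at most $4k_1$ nonzero entries, each of size at most $9e_t$. For given $m$ and $t$, there are at most $K^{3t}$ links. By Bernstein's inequality, with probability at least $1-e^{-6tL}$,

$$\sum_{i\in S}f_i-p\sum_if_i\lesssim e_t\big(\sqrt{rtL}+tL\big)\lesssim mBL\sqrt r .$$

A union bound makes this hold for all $m$, $t$ and links, with probability at least $1-e^{-L}$.

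Summing the $O(L)$ links gives $F_S(z^{(t^\star)})\le pF(z^{(t^\star)})+O(mBL^2\sqrt r)$. Both $F_S$ and $pF$ are $2r$-Lipschitz in the supremum norm, and $re_{t^\star}\lesssim mBL\sqrt r$. Therefore

$$F_S(z_C)\le-\omega rm+O(mBL^2\sqrt r)\le-\omega rm/2.\qquad∎$$

### D.2 The upper bound

Let $r=\lceil c_1L^4B^2/\Delta^2\rceil$ for a large constant $c_1$.

Suppose first that $r>k_1$. Then $(n_2+K/k_2)/\Delta^2\lesssim L^4H$. Either hypothesis of the theorem gives $k_2\Delta^2\lesssim L^4$, so $K\lesssim L^8H$. Corollary 4 proves the claim.

Now suppose that $r\le k_1$. Each estimate below fails with probability $O(e^{-L})$, so the total failure probability is below $1/4$.

**Sampling a submatrix.** Keep rows with probability $r/k_1$ and columns with probability $r/k_2$. The resulting sets satisfy $r\le|S_i|\le2rn_i/k_i$ for $i=1,2$. Put $R_0=R^\star\cap S_1$ and $C_0=C^\star\cap S_2$. Apply Lemma 7 to the rows and then to the columns. Both $|R_0|$ and $|C_0|$ are within $2\sqrt{rL}$ of $r$, and $\mu$ restricted to $S_1\times S_2$ has margin $\Delta/16$ at $R_0\times C_0$.

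Query each entry of this submatrix $\lceil B^{-2}\rceil$ times, and let $Y$ be the matrix of averages. By (6) and Fact 6, the noise in any comparison with $R_0\times C_0$ is $O(B\sqrt{rL}\,(l+m))$. Hence $Y$ has margin $\Delta/32$. Its entries are $O(B\sqrt L)$.

**Finding the sampled rows.** Let $R'\times C'$ be the best $r\times r$ biclique of $Y$. Its shape may differ from that of $R_0\times C_0$. Write

$$\mathbf 1_{R'}=\mathbf 1_{R_0}+e+x,\qquad \mathbf 1_{C'}=\mathbf 1_{C_0}+f+y .$$

Here $e$ and $x$ are sign vectors with disjoint supports. The vector $e$ has $\big|r-|R_0|\big|$ nonzero entries, and $x$ describes $l$ swaps. The vectors $f$ and $y$ are defined in the same way, with $m$ swaps.

Compare $R'\times C'$ with the $r\times r$ biclique $(\mathbf 1_{R_0}+e)(\mathbf 1_{C_0}+f)^\top$. By optimality,

$$\begin{aligned}0&\le\big[(\mathbf 1_{R_0}+x)^\top Y(\mathbf 1_{C_0}+y)-\mathbf 1_{R_0}^\top Y\mathbf 1_{C_0}\big]+x^\top Yf+e^\top Yy\\&\le(l+m)\big(-\Delta r/64+O(BL\sqrt r)\big).\end{aligned}$$

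The last factor is negative, so $l=m=0$. Thus $R'$ and $R_0$ differ in at most $2\sqrt{rL}$ rows.

**Extending the solution.** By this bound and Bernstein's inequality, the average of each column of $\mu$ over $R'$ is within $O(B\sqrt{L/r})\le\Delta/4$ of its average over $R^\star$. Swapping one column of $v^\star$ shows that the latter averages separate $C^\star$ from its complement by at least $2\Delta$.

Estimate each column average to within $\Delta/4$, using $O(L/\Delta^2)$ queries at uniformly random rows of $R'$. The top $k_2$ estimates identify $C^\star$. Estimating the row averages over $C^\star$ in the same way identifies $R^\star$. The total cost is

$$O\Big(\frac{Kr^2}{k_1k_2B^2}+\frac{(n_1+n_2)L}{\Delta^2}\Big)=\tilde O(H).\qquad∎$$

### D.3 The lower bound

Consider an algorithm with budget $T$ and success probability at least $3/4$. Put $g_i=\lfloor n_i/k_i\rfloor\ge2$.

**The simple cases.** Take $M\ge2$ bicliques that share a common core and are otherwise disjoint. Compare their homogeneous instances with the mean vector that equals $\Delta$ on the core and $-\Delta$ elsewhere. The average Kullback–Leibler divergence from this reference is at most $2\Delta^2T/M$. By Pinsker's inequality, the average success probability is at most $1/M+\Delta\sqrt{T/M}$. Hence $T\ge M/(16\Delta^2)$.

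Varying one row, varying one column, and taking disjoint bicliques gives

$$T\gtrsim(n_1+n_2+g_1g_2)/\Delta^2 .$$

This proves the claim if $B<8\Delta$ or $\min\{g_1,g_2\}<1000$. Assume from now on that neither holds.

**The prior.** For a large constant $c_2$, put

$$\theta=4\Delta,\qquad r=\min\{k_1,\lfloor B^2/(64\Delta^2)\rfloor\},\qquad \sigma^2=\theta^2r/(c_2L).$$

Split $k_1$ into $r$ positive integers, each at most $2k_1/r$. For each part $s$, form a *group* of $g_1$ strips of $s$ rows, with all strips disjoint. Split the columns into $r$ groups of $g_2$ strips in the same way. *Plant* one uniformly random strip in each group, independently. The planted strips form a $k_1\times k_2$ biclique $v^\star$.

A *tile* is the product of a row strip and a column strip. Let $G$ have an independent standard normal entry for each tile. Let $\tilde G$ take that value throughout the tile and be zero outside the tiles. Set

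$$\mu=\theta v^\star+\sigma\tilde G .$$

We check that this instance is admissible with probability at least $0.9$. Assume the event of Fact 6 for $G$. Then $\|\mu\|_\infty\le\theta+3\sigma\sqrt L\le B$. Row sums of $\tilde G$ over $C^\star$ have variance at most $2k_2^2/r$, and column sums over $R^\star$ have variance at most $2k_1^2/r$. So with probability $1-O(e^{-L})$, the first two terms of (6) contribute $O(\sqrt{L/r}\,(lk_2+mk_1))$ to $\langle v-v^\star,\tilde G\rangle$, for all $v$.

For the third term, let $l,m\ge1$, and put $a=\lceil lr/k_1\rceil$ and $b=\lceil mr/k_2\rceil$. Summing $x$ within strips gives a vector with $\ell_1$ norm at most $2l$ and supremum norm at most $\min\{2l,2k_1/r\}\le4l/a$. This vector is $4l/a$ times a convex combination of sign vectors with at most $a$ nonzero entries. The same holds for $y$, with $4m/b$ and $b$. Fact 6 gives

$$|x^\top\tilde Gy|\le32\,lm\sqrt L\,(a^{-1/2}+b^{-1/2})\le32\sqrt{L/r}\,(mk_1+lk_2).$$

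For large $c_2$, we get $\sigma|\langle v-v^\star,\tilde G\rangle|\le\Delta\,d(v,v^\star)$. The planted term contributes $2\Delta\,d(v,v^\star)$ to the gap. Hence $\Delta_v\ge\Delta$ for all $v\ne v^\star$.

The algorithm must therefore return the planted biclique with probability at least $0.9\cdot0.75$ under the prior. We show that it cannot when $T$ is small. Fix its internal randomness. From now on, "row" and "column" refer to strips.

**Weights.** Given the planting, the first $s$ observations of a tile are Gaussian with covariance $I+\sigma^2\mathbf 1\mathbf 1^\top$, and different tiles are independent. Apply the inverse Cholesky factor, which does not depend on the planting. The $s$-th observation becomes an independent variable

$$Z\sim\mathcal N\big(\sqrt{w_s}\,\mathbf 1\{\text{tile planted}\},\,1\big),\qquad w_1+\dots+w_s=\frac{\theta^2s}{1+s\sigma^2}.$$

Call $w_s$ the *weight* of the query. Each query has weight at most $\theta^2$. Each tile has total weight at most $\iota=\theta^2/\sigma^2=c_2L/r$. Queries outside the tiles have weight zero.

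**Hidden rows.** Let $\mathcal G_t$ be generated by the first $t$ observations and the planted columns. Consider those of the first $t$ queries that lie in row $i$ and in a planted column. Let $V_i(t)$ be their total weight, and let $\ell_i(t)$ be the sum of $\sqrt w\,Z-w/2$ over them. Given $\mathcal G_t$, the probability that $i$ is planted is proportional, within its group, to $e^{\ell_i(t)}$.

Put $\kappa=1/(16L)$. Row $i$ is *light* if $V_i(t)\le\kappa$, and *heavy* otherwise. It is *hidden* if all three of the following hold:

- it is light;
- at least half of the rows in its group are light;
- every light row $i'$ in its group has $|\ell_{i'}(t)|\le1$.

Being hidden is $\mathcal G_t$-measurable, and a hidden row satisfies

$$\mathbb P(i\text{ is planted}\mid\mathcal G_t)\le2e^2/g_1\le15/g_1 . \tag{7}$$

Make the symmetric definitions for columns, conditioning on the planted rows.

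Given the whole planting, $\ell_i=M_i\pm V_i/2$, where $M_i$ is a martingale with conditionally Gaussian increments and predictable variation $V_i$. By the exponential maximal inequality, $|M_i|$ reaches $1/2$ while $V_i\le\kappa$ with probability at most $2e^{-1/(8\kappa)}=2e^{-2L}$. So with probability at least $0.99$, the third condition holds at all times for all groups of rows and columns. On this event, a row or column that stops being hidden never becomes hidden again.

**Few planted rows are exposed.** Let $A_1$ be the total weight of queries whose row is planted and is hidden just before the query. Define $A_2$ in the same way for columns. By (7) and its column version, $\mathbb EA_j\le15\theta^2T/g_j$.

Put $m_1=3000\,\theta^2T/(\kappa g_2)$ and $m_2=3000\,\theta^2T/(\kappa g_1)$. Among the first $\lfloor m_1\rfloor$ rows to become heavy, let $D_1$ count those that are planted and were hidden just before becoming heavy. Define $D_2$ for columns, using $m_2$. Whether query $t+1$ makes its row heavy is $\mathcal G_t$-measurable. Hence (7) gives $\mathbb ED_j\le15m_j/g_j$.

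By Markov's inequality, there is an event $\mathcal E$ of probability at least $0.95$ on which the third condition always holds and, for $j=1,2$,

$$A_j\le1500\,\theta^2T/g_j,\qquad D_j\le1500\,m_j/g_j .$$

Let $h=1502\,m_1/g_1=1502\,m_2/g_2$. Suppose, for a contradiction, that

$$h\iota\le\kappa/2 . \tag{8}$$

We claim that on $\mathcal E$, at every time, at most $h$ planted rows and at most $h$ planted columns fail to be hidden. This holds at time $0$. Assume it at time $t$, and consider a row that is heavy at time $t+1$.

Planted columns that were not hidden at time $t$ contribute at most $h\iota\le\kappa/2$ to the weight $V_i(t+1)$ of this row. The remaining weight exceeds $\kappa/2$. It comes from planted columns that were hidden at all times up to $t$, so it is counted in $A_2$. Hence there are at most $2A_2/\kappa\le m_1$ heavy rows.

It follows that at most $2m_1/g_1$ groups have a majority of heavy rows. In any other group, a planted row that is not hidden must be heavy, and it was hidden just before becoming heavy. There are at most $D_1$ such rows. The total is at most $2m_1/g_1+D_1\le h$. The argument for columns is symmetric, which completes the induction.

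**Wrapping up.** By (8), $h\le\kappa/(2\iota)\le r/2$. So on $\mathcal E$, at least $r/2$ planted rows are hidden at time $T$.

We may assume that the output names one row in each group, since it is wrong otherwise. By (7), the expected number of named rows that are both planted and hidden is at most $15r/g_1$. This number reaches $r/2$ with probability at most $30/g_1\le0.03$. The success probability under the prior is thus at most $0.08$, a contradiction.

Therefore (8) fails, and

$$T\gtrsim\frac{g_1g_2\kappa^2}{\iota\,\theta^2}\gtrsim\frac K{k_1k_2}\cdot\frac{\min\{k_1,B^2/\Delta^2\}}{\Delta^2\log^3K}.$$

Together with the simple cases, this proves the lower bound. ∎

## References

- A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- T. Cao and A. Krishnamurthy. Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm. COLT, 2019. arXiv:1711.08018.
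- R. Castro and E. Tánczos. Adaptive sensing for estimation of structured sparse signals. IEEE Transactions on Information Theory, 2015.
- L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
- S. Chen, T. Lin, I. King, M. Lyu and W. Chen. Combinatorial pure exploration of multi-armed bandits. NeurIPS, 2014.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. Journal of the ACM, 1998.
- S. He. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.
- W. Huleihel, A. Mazumdar and S. Pal. Random subgraph detection using queries. JMLR, 2024. arXiv:2110.00744.
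- Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020. arXiv:2006.11685.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- M. Rácz and B. Schiffer. Finding a planted clique by adaptive probing. ALEA, 2020.
- Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.
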